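\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,cite,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\partial}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Hit}{\operatorname{Hit}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{The Onset of Spinodal Decomposition in the\\
Three-Dimensional Cahn-Hilliard-Cook Equation\\ with Small Noise}
\author{Claude}
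\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when, where and in which shape phase separation starts in the
nonlinear Cahn-Hilliard-Cook equation. The setting is a bounded $C^2$-domain
in~$\R^3$ with Neumann boundary conditions, an unstable homogeneous initial
state, interaction length $\eps\to0$, and additive space-time white noise of
strength~$\eps^\alpha$ with $\alpha>1/2$. We consider the first time at which
the deviation from the homogeneous state reaches a fixed level in the maximum
norm. For all levels below an $\eps$-independent constant, this happens
asymptotically on the boundary, at a uniformly distributed point. The time has
Gumbel fluctuations, the local profile is half of a radially symmetric ancient
solution, and the interior lags behind by $\frac12\log\frac43$ in units of the
inverse maximal growth rate. More generally, for almost every level that can be
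reached by ancient solutions emerging from Herglotz waves, two variational
problems determine the time and the possible shapes. Unless their values are
equal, they also decide between boundary and interior, and the Gumbel law
persists. For the standard symmetric cubic model this includes levels beyond
the spinodal region.
\end{abstract}

\newpage
\tableofcontents

\section{Introduction}

Pattern formation out of an unstable homogeneous state begins with a random
series of eigenfunctions, and the maximum norm of this series decides when the
nonlinearity starts to matter. The classical instance is spinodal decomposition
in a binary alloy. Its standard stochastic description is the
Cahn-Hilliard-Cook model~\cite{CH,Cook}
\begin{equation}\label{chc}
  \del_t u=-\Delta\bigl(\eps^2\Delta u+h(u)\bigr)+\eps^\alpha\,\del_tW
  \quad\text{in }G,\qquad u(0,\cdot)\equiv m,
\end{equation}
with $\del_nu=\del_n\Delta u=0$ on~$\del G$. Here $u$ is the concentration
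difference of the two components, $\eps$ is the interaction length, and $-h$ is
the derivative of a double-well potential. The state~$m$ is unstable for
small~$\eps$ if it lies in the spinodal region, that is, if $h'(m)>0$. The
fastest modes then have wave number and growth rate
\[
  L=\frac{\sqrt{h'(m)/2}}{\eps}\qquad\text{and}\qquad
  \lm=\frac{h'(m)^2}{4\eps^2}.
\]

Cahn~\cite{Cahn} described the emerging patterns as random superpositions of
waves with wave number~$L$. The rigorous theory started with the
one-dimensional analysis of Grant~\cite{Grant}. In higher dimensions it was
shown in~\cite{MW,SW} that solutions of the deterministic equation are driven by
a band of strongly unstable modes and follow the linearization for a surprisingly
long time. Wanner~\cite{Wanner} enlarged this regime by showing that typical
functions in the band have a small ratio of maximum norm to $L^2$-norm. For the
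stochastic equation, the early stages were treated in~\cite{BMW1,BMW2}, and the
pattern size of the associated Gaussian fields in~\cite{BBW}.

Our starting point is the work of Bl\"omker, Wacker and Wanner~\cite{BWW}. With
a view to extending~\cite{Wanner} to~(\ref{chc}), they replace the linearized
solution by a random cosine sum and ask how its maximum is generated. They bound
the norm ratio by~$\eps^{-\delta}$, obtain a logarithmic bound in a simplified
model with independent extrema, and draw attention to the special role of the
Neumann boundary. We address these questions for the solution of~(\ref{chc})
itself. When does its maximum norm first reach a level of order one, where does
this happen, and what does the solution look like there?

Throughout, $G\subset\R^3$ is a bounded $C^2$-domain, $\del_tW$ is space-time
white noise with the constant mode removed, and $\beta=\alpha-1/2$ is positive.
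The function~$h$ is smooth near an interval $[m-\bar\theta,m+\bar\theta]$ and
satisfies $h'(m)>0$, so logarithmic potentials are allowed. By the {\em cubic
case\/} we mean $h(u)=u-u^3$, $m=0$ and $\bar\theta=1$. For a fixed level
$\theta\in(0,\bar\theta)$ let
\[
  \tau=\inf\bigl\{t:\ \|u(t)-m\|_{L^\infty(G)}\ge\theta\bigr\},
\]
and let $x_\eps\in\overline G$ be a measurably chosen point with
$|u(\tau,x_\eps)-m|=\theta$. For a closed ball $B\subset G$, the time~$\tau_B$ is
defined in the same way with~$L^\infty(B)$. We set
\begin{equation}\label{scales}
  \ell=\log L,\qquad \nu=\eps^\alpha L^{3/2}\lm^{-1/2},\qquad
  T=\log\frac1\nu+\frac14\log\frac{128\pi^3\beta}{\ell}.
\end{equation}
The number~$\nu$ is the noise strength on the scale of the pattern. It is a
constant multiple of~$L^{-\beta}$, so $\alpha>1/2$ is exactly the range in which
it tends to zero.

Let $J(x)=\sin|x|/|x|$. We will construct two radially symmetric
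solutions~$V_\pm$ of the deterministic equation on the whole space,
\begin{equation}\label{limit}
  \del_sV=-\Delta\Bigl(\Delta V+\frac{2}{h'(m)}\,h(m+V)\Bigr),
\end{equation}
which are defined for all sufficiently negative times and satisfy
$e^{-s}V_\pm(s,\cdot)\to\pm J$ as $s\to-\infty$. Let~$\sigma_\theta$ be the first
time at which $|V_+(s,0)|$ or $|V_-(s,0)|$ equals~$\theta$.

\begin{theorem}[Onset at the Boundary]\label{thm:main}
Under the above assumptions there is a $\theta_0>0$, independent of~$G$,
$\alpha$ and~$\eps$, such that for every $\theta\in(0,\theta_0]$ the following
holds as $\eps\to0$. In the cubic case one can take $\theta_0=0.19$.
\begin{enumerate}[(a)]
\item We have $\dist(x_\eps,\del G)/\eps\to0$ in probability. There are
deterministic numbers $s_\eps\to\sigma_\theta-\frac12\log8$, independent of~$G$,
such that
\[
  \bigl(x_\eps,\ \ell\,(\lm\tau-T-s_\eps)\bigr)\longrightarrow(X,Y)
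  \quad\text{in law},
\]
where $X$ and~$Y$ are independent, $X$ is uniformly distributed on~$\del G$, and
$\P(Y>y)=\exp(-|\del G|\,e^{4y})$.
\item For every $K>0$,
\[
  \min_\pm\ \sup\,\bigl|u(\tau+s/\lm,\,x_\eps+x/L)-m-V_\pm(\sigma_\theta+s,x)\bigr|
  \longrightarrow0
\]
in probability, where the supremum is over $-K\le s\le0$ and $|x|\le K$ with
$x_\eps+x/L\in\overline G$. If $h''(m)\ne0$, only the sign of~$h''(m)$ is needed.
\item For every closed ball $B\subset G$ we have
$\lm(\tau_B-\tau)\to\frac12\log\frac43$ in probability.
\end{enumerate}
\end{theorem}

Thus the first structure to appear is a hemispherical droplet on the wall,
although the wall prefers neither component. For $h(u)=u-u^3$ and $m\ne0$ it is
enriched in the minority component. The lead of the wall in~(c) does not depend
on the domain, the potential, the level or the noise strength.

Theorem~\ref{thm:main} is a special case of Theorem~\ref{thm:general} below,
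which needs no smallness of~$\theta$. In the cubic case the latter applies to
almost every $\theta\le1/\sqrt2$, whereas the spinodal region ends
at~$1/\sqrt3$. It gives the limit of $\lm\tau-T$, the possible profiles, and the
exact asymptotics of the norm ratio of~\cite{BWW} at time~$\tau$. It also gives
the Gumbel law and the location, provided that the variational problems for the
boundary and for the interior have different values. We do not prove that the
boundary wins at these larger levels.

The source of the boundary effect is that reflection doubles the variance of a
random wave at a Neumann wall, see Berry~\cite{Berry}. In three dimensions this
outweighs the smaller number of boundary sites. Gaussian extreme value
theory~\cite{Piterbarg} does not yield Theorem~\ref{thm:main}, however, even for
small~$\theta$. The nonlinearity changes~$\lm\tau$ by an amount which does not
tend to zero, while the fluctuations have size~$1/\ell$. We first describe the
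rare local configurations by large deviations, as has been done for rogue waves
in~\cite{DGV}. This determines probabilities only up to factors~$L^{o(1)}$. The
step which removes this loss uses the instability: a short shift in time acts as
a dilation of the underlying Gaussian field, and the effect of a dilation on a
rare event can be read off from the Gaussian density. No uniqueness of
minimizers and no nondegeneracy of their Hessians is required. The passage from
a small random field to a pattern of order one has also been analyzed for the
Allen-Cahn equation in~\cite{HLR}. That work concerns typical points on the
whole space, for an equation with a comparison principle.

Section~\ref{sec:det} contains the deterministic theory, the general theorem, and
the derivation of Theorem~\ref{thm:main} from it. In Section~\ref{sec:flat} we
couple the solution locally to models on the whole space and on a half-space.
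Their extreme values are studied in Section~\ref{sec:extreme}, which completes
the proof.

\section{Ancient Solutions and Optimal Profiles}\label{sec:det}

In this section we rescale the equation, express its solution as a function of
the linearized solution, and set up the two variational problems. Constants
$c,C>0$ may change from line to line and never depend on~$\eps$. We write
$\langle x\rangle=1+|x|$, and $B_\rho$ is the ball of radius~$\rho$ about the
origin.

\subsection{Rescaling and Kernel Bounds}

On $D=LG$ define $v(s,x)=u((T+s)/\lm,x/L)-m$, and put $v=0$ for $s<-T$. With $H$
denoting the negative Neumann Laplacian, (\ref{chc}) becomes
\begin{gather*}
  \del_sv=Av-HN(v)+\nu\,\del_sW,\\
  A=1-(H-1)^2,\qquad N(v)=2v-\frac{2\,(h(m+v)-h(m))}{h'(m)},
\end{gather*}
where $\del_sW$ is now white noise on~$D$. Note that $N(0)=N'(0)=0$. We
modify~$h$ outside $[m-\bar\theta,m+\bar\theta]$ so that $N\in C_c^\infty(\R)$.
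The mild solution then exists for all times, and it is unchanged until~$|v|$
reaches~$\bar\theta$.

Let $\Omega$ be $\R^3$, a dilate~$aG$ with $a\ge1$, or the region above the graph
of a $C^2_c$-function with Lipschitz constant at most one. We use two standard
facts about~$H$ on these domains. First,
\begin{equation}\label{heat}
  \|e^{-tH}\|_{L^1\to L^\infty}\le Ct^{-3/2}\qquad\text{for }0<t\le1,
\end{equation}
uniformly in~$\Omega$, by~\cite[Theorem~2.4.4]{Davies} and scaling. Second,
$\cos(t\sqrt H)$ propagates supports with speed at most one~\cite{Sikora}. In
particular, waves on two domains agree as long as they stay in a ball in which
the domains agree. The next lemma follows the method of~\cite{CGT}. The
symbol~$[b]$ stands for a sufficiently large Schwartz seminorm of a function~$b$
on~$[0,\infty)$, whose choice may depend on the exponent~$n$.

\begin{lemma}\label{lem:kernel}
For all $n\ge0$ and $0<\rho\le1$ the integral kernel of $b(\rho^2H)$ satisfies
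\[
  |b(\rho^2H)(x,y)|\le[b]\,\rho^{-3}\langle(x-y)/\rho\rangle^{-n}.
\]
In particular, the kernel $K_t$ of $-He^{tA}$ satisfies
\begin{equation}\label{Kt}
  \sup_x\int_\Omega|K_t(x,y)|\,\langle x-y\rangle^n\,dy\le C_n\,t^{-1/2}e^{5t/4}
  \qquad\text{for }t>0.
\end{equation}
\end{lemma}

\begin{proof}
By dilating~$\Omega$ we may take $\rho=1$. By~(\ref{heat}), $(1+H)^{-1}$ is
bounded from~$L^2$ to~$L^\infty$. Hence the kernel of any operator $a(\sqrt H)$
is bounded by $C\sup_\omega(1+\omega^2)^2|a(\omega)|$. For $d\ge1$, a smooth even
cutoff of the Fourier transform gives
\begin{equation}\label{split}
  b(\omega^2)=a_1(\omega)+a_2(\omega),\qquad
  \operatorname{supp}\hat a_1\subset[-d,d],\qquad
  (1+\omega^2)^2|a_2(\omega)|\le[b]\,d^{-n}.
\end{equation}
The kernel of $a_1(\sqrt H)$ vanishes for $|x-y|>d$, and the choice $d=|x-y|/2$
proves the first claim. For~(\ref{Kt}) with $t\le1$ take $\rho=t^{1/4}$ and
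$b(\mu)=\mu e^{2\sqrt t\mu-\mu^2}$. For $t\ge1$ take $\rho=1$ and
$b(\mu)=\mu e^{-t(\mu-1)^2}$, whose seminorms grow polynomially in~$t$.
\end{proof}

\subsection{The Nonlinear Solution Map}

Fix a time horizon~$S$. For functions on $(-\infty,S]\times\overline\Omega$ define
\[
  \|\phi\|_{n,x}=\sup_{s,y}\,e^{-3s/4}\langle y-x\rangle^{-n}|\phi(s,y)|,
  \qquad (\cK w)(s)=-\int_0^\infty He^{tA}w(s-t)\,dt .
\]
We write $\|\phi\|_0$ if $n=0$, and $\mathcal X$ denotes the Banach space of
continuous functions with $\|\phi\|_0<\infty$. We consider the equation
\begin{equation}\label{fix}
  U=\phi+\cK N(U).
\end{equation}

\begin{lemma}\label{lem:map}
The following statements hold, with constants uniform in~$\Omega$.
\begin{enumerate}[(a)]
\item For $\phi\in\mathcal X$, equation~(\ref{fix}) has a unique solution
$U=\cS\phi\in\mathcal X$. The map~$\cS$ is smooth and bounded on bounded sets.
\item If $U,U'$ are measurable solutions for data $\phi,\phi'$ with
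$\|U\|_0,\|U'\|_0\le M_1$, then
$\|U-U'\|_{n,x}\le C(M_1,n,S)\,\|\phi-\phi'\|_{n,x}$ for all $n$ and~$x$.
\item If $\phi=e^s(a(x)-sb(x))$ with $a,b$ bounded and continuous, then $U$ is
continuously differentiable in~$s$. Bounded, locally uniform convergence
of~$(a,b)$ implies convergence of~$U$ and~$\del_sU$ in~$\|\cdot\|_{1,0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $w=g+\cK(qw)$ with $\|q\|_0\le M_2$ and $\|w\|_{n,x}<\infty$. Let
$\omega(s)$ be the supremum over~$y$ in the definition of $\|w\|_{n,x}$.
By~(\ref{Kt}),
\[
  \omega(s)\le\|g\|_{n,x}+CM_2\,e^{3s/4}\int_0^\infty t^{-1/2}e^{-t/4}\,
  \omega(s-t)\,dt .
\]
On a half-line $s\le s_0(M_2,n)$ the integral term can be absorbed. On $[s_0,S]$
the singular Gronwall lemma~\cite[Lemma~7.1.1]{Henry} applies. Thus
\begin{equation}\label{gronwall}
  \|w\|_{n,x}\le C\|g\|_{n,x}.
\end{equation}
Since $|N'(v)|\le C|v|$, this proves~(b) and uniqueness. The same calculation
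shows that~(\ref{fix}) is a contraction on a half-line depending only
on~$\|\phi\|_0$. The solution continues up to~$S$, with bounds, because~$N$ is
bounded and Lipschitz. In the same way $I-\cK N'(U)$ is invertible
on~$\mathcal X$, and the implicit function theorem gives smoothness.

In~(c), the time shifts of~$\phi$ form a smooth curve in~$\mathcal X$, and~$\cS$
commutes with them. Hence $\del_sU=\del_s\phi+\cK(N'(U)\del_sU)$. The convergence
follows from~(b) and from~(\ref{gronwall}) applied to this equation.
\end{proof}

The solution does not depend on the choice of~$S$. On~$\R^3$ the map~$\cS$
commutes with rigid motions, including reflections. On a half-space it is given
by even extension to~$\R^3$.

\subsection{The Variational Problems}

Let $\cH$ be the Hilbert space of real Herglotz waves
\[
  \varphi(x)=\int_{\mathbb S^2}e^{i\omega\cdot x}a(\omega)\,d\omega,\qquad
  \|\varphi\|=\|a\|_{L^2(d\omega)},
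\]
where $d\omega$ is the uniform probability measure. Its reproducing kernel is
$J(x-y)$, so $\varphi(0)=\langle\varphi,J\rangle$ and $|\varphi|\le\|\varphi\|$.
On bounded sets, weak convergence is the same as locally uniform convergence.
Since $(1+\Delta)\varphi=0$, the function $U_\varphi=\cS(e^s\varphi)$ is an
ancient solution of~(\ref{limit}). We put $V_\pm=U_{\pm J}$ and
$F(\varphi)=U_\varphi(0,0)$. Then
\begin{equation}\label{scaling}
  U_\varphi(s,x)=F\bigl(e^s\varphi(\cdot+x)\bigr).
\end{equation}
By Lemma~\ref{lem:map}, the functional~$F$ is smooth, and on bounded sets it is
Lipschitz and weakly continuous. In particular, the functions~$U_\varphi$ with
bounded~$\|\varphi\|$ are uniformly equicontinuous for $s\le S$.

\begin{definition}
Let
\[
  \cB_3=\{\varphi\in\cH:\|\varphi\|^2\le6\},\qquad
  \cB_2=\{\varphi\in\cH:\|\varphi\|^2\le8,\ \varphi\text{ has a mirror plane}\}.
\]
For $k=2,3$ define the {\em optimal time\/} and the set of {\em optimal waves\/}
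by
\begin{align*}
  s_k&=\inf\{s:\ |U_\varphi(s,0)|\ge\theta\text{ for some }\varphi\in\cB_k\},\\
  \cM_k&=\{\varphi\in\cB_k:\ |U_\varphi(s_k,0)|=\theta\},
\end{align*}
with $\cM_k=\emptyset$ if $s_k=\infty$. The level $\theta\in(0,\bar\theta)$ is
{\em attainable\/} if $s_3<\infty$. It is {\em regular\/} if in addition
$\del_s|U_\varphi|(s_k,0)>0$ for all $\varphi\in\cM_k$ and $k=2,3$.
\end{definition}

The index~$k$ is the dimension of the boundary or of the interior. Accordingly,
for $E\subset\overline G$ we let $|E|_2$ be the area of $E\cap\del G$ and $|E|_3$
the volume of~$E$. Both sets~$\cB_k$ are invariant under rigid motions. Hence
$|U_\varphi|<\theta$ everywhere for $\varphi\in\cB_k$ and $s<s_k$, and the
definition does not depend on how~$h$ was modified.

\begin{theorem}[Onset at Regular Levels]\label{thm:general}
Under the assumptions of the introduction, let $\theta$ be regular and put
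$s_*=\min\{s_2,s_3\}$. Then the following holds as $\eps\to0$.
\begin{enumerate}[(a)]
\item In probability,
\[
  \lm\tau-T\to s_*\qquad\text{and}\qquad
  \frac1{\sqrt\ell}\,\frac{\|u(\tau)-m\|_{L^\infty(G)}}{\|u(\tau)-m\|_{L^2(G)}}
  \to\frac{\theta\,e^{-s_*}}{\sqrt{|G|}} .
\]
\item The convergence in Theorem~\ref{thm:main}(b) holds with the minimum over
$V_\pm(\sigma_\theta+s,x)$ replaced by the infimum over $U_\varphi(s_*+s,x)$,
where $\varphi\in\cM_k$ and $s_k=s_*$.
\item Suppose that $s_2\ne s_3$, and let $k$ be the index with $s_k=s_*$. There
are deterministic $s_\eps\to s_*$, independent of~$G$, such that
$(x_\eps,\ell(\lm\tau-T-s_\eps))$ converges in law to an independent pair $(X,Y)$
with
\[
  \P(X\in E)=|E|_k/|\overline G|_k,\qquad
  \P(Y>y)=\exp\bigl(-|\overline G|_k\,e^{2ky}\bigr).
\]
If $k=2$, then $\dist(x_\eps,\del G)\le C\eps$ with probability tending to one.
If moreover all mirror planes of members of~$\cM_2$ contain the origin, then
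$\dist(x_\eps,\del G)/\eps\to0$ in probability.
\item For the modified nonlinearity and every closed ball $B\subset G$, we have
$\lm\tau_B-T\to s_3$ in probability.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:flat} and~\ref{sec:extreme}. We first examine
its hypothesis and deduce Theorem~\ref{thm:main}. Let
$\cB'=\{\varphi\in\cH:\|\varphi\|^2\le5\}$.

\begin{lemma}\label{lem:regular}
\begin{enumerate}[(a)]
\item The sets $\cB_3$ and $\cB_2\cup\cB'$ are weakly compact. If $\theta$ is
attainable, then $\cM_3\ne\emptyset$. If $s_2<s_3$, then $\cM_2\ne\emptyset$.
\item Almost every attainable level is regular.
\item In the cubic case every $\theta\le1/\sqrt2$ is attainable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\varphi_n\in\cB_2$ be invariant under reflections~$\pi_n$ and converge
weakly to~$\psi$. If a subsequence of the mirror planes converges, then
$\psi\in\cB_2$. Otherwise the planes move to infinity, and
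$\langle\psi,\psi\circ\pi_n\rangle\to0$, because Fourier transforms of integrable
densities on~$\mathbb S^2$ vanish at infinity. Then
\[
  2\|\psi\|^2=\lim\,\langle\varphi_n,\psi+\psi\circ\pi_n\rangle
  \le\sqrt8\cdot\sqrt2\,\|\psi\|,
\]
so $\psi\in\cB'$. Optimal waves are obtained as limits of minimizing sequences.
If $s_2<s_3$, such a limit for $k=2$ cannot lie in $\cB'\subset\cB_3$.

(b) The function $\theta\mapsto s_k(\theta)$ is nondecreasing, and therefore
differentiable at almost every point where it is finite. Suppose that
$\del_s|U_\varphi|(s_k,0)=0$ for some $\varphi\in\cM_k$. This derivative cannot
be negative. Then $\theta_\delta=|U_\varphi(s_k-\delta,0)|$ satisfies
$0<\theta-\theta_\delta=o(\delta)$ and $s_k(\theta_\delta)\le s_k(\theta)-\delta$.
Thus $s_k$ is not differentiable at~$\theta$.

(c) Averages of $\cos(\omega\cdot x)$ over small caps belong to~$\cH$ and
converge boundedly and locally uniformly to~$\cos x_1$. By Lemma~\ref{lem:map} it
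suffices to show that $U=\cS(e^s\cos x_1)$ exceeds~$1/\sqrt2$ in modulus.
Suppose not. Then~$U$ is a bounded, nonstationary solution of the
one-dimensional Cahn-Hilliard equation with $U(s,x_1+\pi)=-U(s,x_1)$. Its energy
$\int_0^{2\pi}(\frac12U_{x_1}^2-U^2+\frac12U^4)\,dx_1$ decreases from the
value zero at $s=-\infty$. Hence $U$ accumulates at an equilibrium $w\ne0$, and
by antiperiodicity $w''+2(1-w^2)w=0$. The zeros of~$w$ are equally spaced. Since
$1\le2(1-w^2)\le2$, Sturm comparison places the spacing in $[\pi/\sqrt2,\pi)$.
But $\pi$ must be an integer multiple of the spacing, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $F(0)=0$, $\nabla F(0)=J$ and $\|J\|=1$. Choose $\rho_0>0$ such that
\begin{equation}\label{rho}
  \sup_{\|\varphi\|\le\rho_0}\|\nabla F-J\|
  +\rho_0\sup_{\|\varphi\|\le\rho_0}\|\nabla^2F\|<1,\qquad
  \sup_{\|\varphi\|\le3\rho_0/2}|F|<\bar\theta .
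\end{equation}
Let $\varphi$ maximize $F$ on the ball of radius $\rho\le\rho_0$. Then
$\|\varphi\|=\rho$ and $\nabla F(\varphi)=\mu\varphi$ with
$\mu=\|\nabla F(\varphi)\|/\rho>\sup\|\nabla^2F\|$. If $\psi$ is another
maximizer, Taylor's formula gives
\[
  0=F(\psi)-F(\varphi)\le-\tfrac12\bigl(\mu-\sup\|\nabla^2F\|\bigr)
  \|\psi-\varphi\|^2 .
\]
So the maximizer is unique. It is therefore rotation invariant, and hence a
multiple of~$J$. Since $\rho\mapsto F(\rho J)$ has a positive derivative, the
maximizer is~$\rho J$. Likewise, $-\rho J$ is the unique minimizer.

Let $\theta\le\theta_0\le\min_\pm|F(\pm\rho_0J)|$. By~(\ref{scaling}),
\[
  s_2=\sigma_\theta-\tfrac12\log8,\quad \cM_2\subset\{\pm\sqrt8J\},\qquad
  s_3=\sigma_\theta-\tfrac12\log6,\quad \cM_3\subset\{\pm\sqrt6J\},
\]
and $\theta$ is regular. Every mirror plane of~$J$ contains the origin, so
Theorem~\ref{thm:general} yields all three limits. By the second condition
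in~(\ref{rho}) and Proposition~\ref{prop:pictures} below, $|v|<\bar\theta$ up to
the time~$\tau_B$ with probability tending to one. Thus~(c) also holds for the
original nonlinearity. Moreover, (\ref{fix}) gives
\[
  F(\rho J)=\rho+\frac{h''(m)}{h'(m)}\,\bigl(H(2-A)^{-1}J^2\bigr)(0)\,\rho^2
  +O(\rho^3).
\]
The bracket is positive, since $J^2$ has a nonnegative Fourier transform. This
determines the sign in~(b) if $h''(m)\ne0$, after decreasing~$\theta_0$.

In the cubic case $N(v)=2v^3$. We solve~(\ref{fix}) by the series
$\sum_ne^{ns}U_n$ over odd~$n$, where
\[
  U_1=\varphi,\qquad U_n=-2H(n-A)^{-1}\sum_{a+b+c=n}U_aU_bU_c .
\]
In the Banach algebra of Fourier transforms of finite measures, $\varphi$ has
norm at most~$\|\varphi\|$. The multiplier $2\mu/(n-2\mu+\mu^2)$ is at most
$c_0=1/(\sqrt3-1)$ for $n\ge3$. Hence the multilinear expansion of~$F$ is
majorized by the power series~$\Phi$ defined by $\Phi(\rho)=\rho+c_0\Phi(\rho)^3$.
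It converges for $\rho\le0.32$, with $\Phi<1/2$ there. Define~$\rho_0$ by
$3c_0\Phi(\rho_0)^2=1/5$, so that $\Phi(\rho_0)=0.2209\ldots$ and
$\rho_0=\frac{14}{15}\Phi(\rho_0)$. Then
\[
  \Phi'(\rho_0)-1+\rho_0\Phi''(\rho_0)=\tfrac14+\tfrac{35}{48}<1,
\]
so~(\ref{rho}) holds, and $|F(\pm\rho_0J)|\ge2\rho_0-\Phi(\rho_0)>0.19$.
\end{proof}

\section{Reduction to Random Waves on Flat Domains}\label{sec:flat}

To resolve times of order~$1/\ell$, we need a local model for~$v$ with an error
of smaller order. In this section we construct one with error~$O(\ell^{-2})$.
From now on $\theta$ is regular, $S=s_3+2$, and $L$ is large. Note that
$T/\ell\to\beta$ and $\nu e^T\le C$.

\subsection{Flattening the Boundary}

Let $L^{1/5}\le R\le L^{1/3}$. Given $p\in\del D$, choose Euclidean coordinates
centered at~$p$ in which~$D$ agrees on~$B_{4R}$ with $\{x_3>\gamma(x_1,x_2)\}$,
where $\gamma\in C_c^2(\R^2)$ satisfies
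\[
  |\nabla\gamma|\le CR/L\le CL^{-2/3},\qquad|\gamma|\le CR^2/L\le CL^{-1/3}.
\]
A {\em boundary chart of size\/}~$R$ is the volume preserving map
$\Psi(x)=(x_1,x_2,x_3+\gamma(x_1,x_2))$ on the half-space $\Omega_0=\{x_3>0\}$.
If $\dist(p,\del D)\ge4R$ and $p\in D$, an {\em interior chart of size\/}~$R$ is
the map $\Psi(x)=p+x$ on $\Omega_0=\R^3$. Operators on~$\Omega_0$ carry the
index~$0$.

\begin{lemma}\label{lem:compare}
For every $n$, every chart, and $x,y\in\Omega_0\cap B_{3R}$,
\[
  |b(H)(\Psi x,\Psi y)-b(H_0)(x,y)|\le[b]\,L^{-1/3}\langle x-y\rangle^{-n}.
\]
\end{lemma}

\begin{proof}
It suffices to prove the bound $[b]L^{-2/3}$ and to take the geometric mean with
Lemma~\ref{lem:kernel}. By~(\ref{split}) with $d=R/2$ and finite propagation
speed, we may replace~$D$ by~$\Psi(\Omega_0)$ at a cost of $[b]R^{-4}$. This
settles interior charts. In a boundary chart, pulling back by~$\Psi$ gives the
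operator~$\tilde H$ with form $\int_{\Omega_0}a\nabla w\cdot\nabla w$, where
$|a-I|\le\delta=CL^{-2/3}$.

Let $\cR=(1+H_0)^{-1}$ and $\tilde\cR=(1+\tilde H)^{-1}$. For $\|g\|_{L^2}\le1$,
the function $w=(\tilde\cR-\cR)g$ satisfies
\[
  \int_{\Omega_0}(a\nabla w\cdot\nabla\psi+w\psi)
  =-\int_{\Omega_0}(a-I)\nabla\cR g\cdot\nabla\psi
  \qquad\text{for all }\psi\in H^1(\Omega_0).
\]
By reflection and the Sobolev inequality, $\nabla\cR g$ is bounded in
$L^2\cap L^6$. Testing with~$w$ gives $\|w\|_{L^2}\le C\delta$. After even
reflection, local boundedness for divergence form
equations~\cite[Theorem~8.17]{GT} bounds $|w|$ by a constant times
$\|w\|_{L^2}+\|(a-I)\nabla\cR g\|_{L^6}\le C\delta$. Thus $\tilde\cR-\cR$ has
norm~$O(\delta)$ from~$L^2$ to~$L^2$, from~$L^2$ to~$L^\infty$, and by duality
from~$L^1$ to~$L^2$.

Now write $b(H_0)=\cR\,\Theta(\cR)\,\cR$, and similarly for~$\tilde H$, where
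$\Theta(z)=z^{-2}b(1/z-1)$ is extended from $(0,1]$ to a function
in~$C_c^3(\R)$. Fourier inversion gives
$\|\Theta(\tilde\cR)-\Theta(\cR)\|\le C\delta\int|t\hat\Theta(t)|\,dt\le[b]\delta$
on~$L^2$. Changing the three factors one at a time bounds the difference
from~$L^1$ to~$L^\infty$, and hence its kernel, by~$[b]\delta$.
\end{proof}

\subsection{The Local Model}

We call an event {\em negligible\/} if its probability is $O(L^{-10})$, uniformly
in the chart. We will repeatedly use the following {\em grid bound}. Consider a
centered Gaussian field on a subset of~$\R^4$ of diameter at most~$L^C$, with
standard deviation at most~$\varsigma$, where $\varsigma\ge L^{-C}$. If its
$C^{1/2}$-seminorm is at most~$L^C$ outside a negligible event, then its
supremum is at most $C'\varsigma\sqrt\ell$ outside a negligible event. This is a
union bound over a net with polynomially many points. For the band-limited
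fields below and their time derivatives, the required regularity follows from the
embedding $H^2\subset C^{1/2}$ and Chebyshev's inequality.

Fix a smooth function $0\le\chi\le1$ which equals one on $[\frac12,\frac32]$ and
is supported in $[\frac13,\frac53]$, and put
\[
  b_t(\mu)=\frac{\chi(\mu)\,e^{-t(\mu-1)^2}}{\sqrt{2\,(1-(\mu-1)^2)}} .
\]
Given a spatial white noise~$\xi_0$ on~$\Omega_0$, the {\em flat field\/} is
$f=\nu e^Tb_T(H_0)\xi_0$, extended evenly to~$\R^3$ in the half-space case. The
covariance of~$\sqrt\ell f$ is
\begin{equation}\label{cov}
  \Gamma_L(x-y)\qquad\text{or}\qquad\Gamma_L(x-y)+\Gamma_L(x-\bar y)
\end{equation}
in the two cases, where $\bar y=(y_1,y_2,-y_3)$ and
\[
  \Gamma_L(x)=\frac{\ell\,\nu^2e^{2T}}{4\pi^2}\int b_T(\mu)^2\,J(\sqrt\mu\,x)
  \sqrt\mu\,d\mu .
\]
By Laplace's method and~(\ref{scales}),
$\Gamma_L(0)=(1+o(1))\,\ell\nu^2e^{2T}(128\pi^3T)^{-1/2}\to1$. As
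$|J(\sqrt\mu x)-J(x)|\le C|\mu-1|$ on the support of~$\chi$, we obtain
$\Gamma_L\to J$ uniformly on~$\R^3$. Every derivative of~$f$ has standard
deviation $O(\ell^{-1/2})$, and $(1+\Delta)^2f$ has standard
deviation~$O(\ell^{-3/2})$. By the grid bound there is a constant $M\ge10$ such
that, outside a negligible event,
\begin{equation}\label{fbounds}
  |f|\le M/2,\qquad\|f\|_{C^{34}}\le C,\qquad|(1+\Delta)^2f|\le C/\ell
  \qquad\text{on }B_L .
\end{equation}

\begin{definition}[Local Model]
Let $\Pi$ denote pointwise truncation to $[-M,M]$. For $f\in C^4(\R^3)$ we define
\[
  \cU[f]=\cS\phi_f,\qquad\text{where}\qquad
  \phi_f(s)=e^s\bigl(\Pi f-s\,\Pi(1+\Delta)^2f\bigr).
\]
\end{definition}

The functions $\cU[f]$ are bounded in~$\mathcal X$, and~$\cU$ commutes with rigid
motions. By Lemma~\ref{lem:map}, both $\cU[f]$ and $\del_s\cU[f]$ depend
continuously on $f\in C^4_{\rm loc}$. For $\varphi\in\cH$ with $\|\varphi\|\le M$
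we have $\cU[\varphi]=U_\varphi$.

\begin{proposition}\label{prop:couple}
On an enlarged probability space there are a white noise~$\xi$ on~$D$ and, for
each chart, a flat field~$f$ such that outside a negligible event
\[
  |v(s,\Psi x)-\cU[f](s,x)|\le C\ell^{-2}\qquad
  \text{for }s\le S,\ x\in\overline\Omega_0\cap B_R .
\]
The field~$f$ depends only on the restriction of~$\xi$ to the ball of radius~$4R$
about the center of the chart and on an auxiliary noise. The auxiliary noises
are independent of each other and of~$\xi$.
\end{proposition}

\begin{proof}
{\em Step 1: Removing the noise in time.} Put $t=T+s$. Let $e_i$, $\mu_i$ be the
eigenfunctions and eigenvalues of~$H$ on~$D$, let $\lambda_i=1-(\mu_i-1)^2$, and
let $W_i(t)$ be the Brownian coordinates of~$W$. For $\mu_i$ in the support
of~$\chi$ set $\xi_i=\sqrt{2\lambda_i}\int_0^\infty e^{-\lambda_it}\,dW_i(t)$.
Complete these by independent standard normal variables to a white noise
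$\xi=\sum\xi_ie_i$. Then $v=\cS Z$, where the stochastic convolution~$Z$ vanishes
for $t<0$, and for $t\ge0$ is given by
\begin{gather*}
  Z(s)=\nu e^tb_t(H)\xi+\nu Y(t),\\
  Y(t)=\int_0^t(1-\chi(H))e^{(t-t')A}\,dW(t')
  -\int_t^\infty\chi(H)e^{(t-t')A}\,dW(t').
\end{gather*}
We have $\lambda_i\le3/4$ wherever $\chi(\mu_i)\ne1$. By It\^o's isometry, the
independent coordinates of~$Y$ therefore satisfy, for $|t-t'|\le1$,
\[
  \E Y_i(t)^2\le Ce^{3t/2}(1+\mu_i)^{-2},\qquad
  \E|Y_i(t)-Y_i(t')|^2\le Ce^{3t/2}|t-t'| .
\]
The second expectation is thus also at most
$Ce^{3t/2}|t-t'|^{1/16}(1+\mu_i)^{-15/8}$. By~(\ref{heat}), we have
$\sum_i(1+\mu_i)^{-7/4}e_i(x)^2\le C$, and $(1+H)^{-1/16}$ is bounded from~$L^p$
to~$L^\infty$ for $p>24$. Estimating the Gaussian moments of $(1+H)^{1/16}Y$
pointwise, as in the moment method used in~\cite{BWW}, we obtain
\[
  \E\|Y(t)-Y(t')\|_{L^\infty}^p\le C_pL^3e^{3pt/4}|t-t'|^{p/32}.
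\]
The same bound without the last factor holds for~$Y(t)$. Kolmogorov's criterion
with large~$p$ gives $\|Y(t)\|_{L^\infty}\le L^{\beta/8}e^{3t/4}$ for all
$t\le T+S$, outside a negligible event. The contribution of~$\nu Y$ to~$\|Z\|_0$
is then at most $\nu e^{3T/4}L^{\beta/8}\le CL^{-\beta/8}$.

{\em Step 2: Expansion at time~$T$.} Let $f_D=\nu e^Tb_T(H)\xi$ and
$\phi_D(s)=e^s(1-s(H-1)^2)f_D$. Every point of~$D$ lies in some chart, and the
seminorms of~$b_{T/4}^2$ grow polynomially in~$T$. Hence Lemma~\ref{lem:compare}
and the computation for the flat field give
\begin{equation}\label{var}
  \nu^2e^{2T}\,b_{T/4}^2(H)(x,x)\le C/\ell\qquad\text{for all }x\in D.
\end{equation}
By the grid bound, $\|\phi_D\|_0\le C$ outside a negligible event. By Taylor's
formula,
\[
  e^{s/4}\bigl|b_{T+s}(\mu)-(1-s(\mu-1)^2)b_T(\mu)\bigr|\le
  \begin{cases}CT^{-2}\,b_{T/4}(\mu),&-T/2\le s\le S,\\
  CTe^{-T/8}\chi(\mu),&-T\le s\le-T/2.\end{cases}
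\]
So the field $e^{-3s/4}(\nu e^{T+s}b_{T+s}(H)\xi-\phi_D(s))$ has standard
deviation $O(\ell^{-5/2})$ on $[-T,S]\times D$, and the grid bound applies. For
$s<-T$ we have $e^{-3s/4}|\phi_D|\le Ce^{-T/8}$. Together with Step~1 and
Lemma~\ref{lem:map}, this shows that outside a negligible event
\begin{equation}\label{Zphi}
  \|Z-\phi_D\|_0\le C\ell^{-2},\qquad\|v\|_0\le C .
\end{equation}

{\em Step 3: Passing to the chart.} Let $\xi_0$ equal $\xi\circ\Psi$ on
$\Omega_0\cap B_{3R}$ and an independent white noise elsewhere. Since $\Psi$
preserves volume, $\xi_0$ is a white noise. Let $f$ be its flat field. By
Lemmas~\ref{lem:kernel} and~\ref{lem:compare}, the differences $f-f_D\circ\Psi$
and $(H_0-1)^2f-((H-1)^2f_D)\circ\Psi$ have variance at most~$L^{-c}$ on
$\Omega_0\cap B_{2R}$. The grid bound, (\ref{fbounds}) and~(\ref{Zphi}) give
$|Z\circ\Psi-\phi_f|\le C\ell^{-2}e^{3s/4}$ there, outside a negligible event.

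Let $\tilde v$ equal $v\circ\Psi$ on $\Omega_0\cap B_{3R}$ and zero elsewhere. It
solves~(\ref{fix}) on~$\Omega_0$ with datum $\tilde\phi=\tilde v-\cK_0N(\tilde v)$,
and $\|\tilde\phi\|_0\le C$. On~$B_{2R}$, by~(\ref{Kt}) and
Lemma~\ref{lem:compare},
\begin{align*}
  |\tilde\phi-Z\circ\Psi|&=|(\cK N(v))\circ\Psi-\cK_0N(\tilde v)|\\
  &\le C\int_0^\infty\min\bigl\{t^{-1/2},L^{-1/5}(1+t^{-C})\bigr\}
  e^{5t/4}e^{3(s-t)/2}\,dt\le CL^{-c}e^{3s/4}.
\end{align*}
Thus $\|\tilde\phi-\phi_f\|_{1,x}\le C(\ell^{-2}+R^{-1})$ for $x\in B_R$, and
Lemma~\ref{lem:map}(b) completes the proof.
\end{proof}

\section{Boundary Behavior and Extreme Values}\label{sec:extreme}

We now determine which local configurations occur somewhere in~$D$. We then
sharpen the probability of reaching the level~$\theta$ in a small cell, and
finally combine the cells by Poisson approximation.

\subsection{The Competition between Boundary and Interior}

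For $0\le z<\infty$ let $f^z(x)=f(x_1,x_2,x_3+z)$ be the half-space field seen
from height~$z$, and let $f^\infty$ be the field on the whole space. Define
$I_\infty(\varphi)=\|\varphi\|^2/2$ for $\varphi\in\cH$. For finite~$z$ define
$I_z(\varphi)=\|\varphi\|^2/4$ if $\varphi\in\cH$ has the mirror plane
$\{x_3=-z\}$. In all other cases these functionals are infinite.

We use a theorem of Chevet~\cite{Chevet}: if centered Gaussian vectors~$X_n$ in a
separable Banach space converge in law to~$X$, and if $\ell_n\to\infty$, then
$X_n/\sqrt{\ell_n}$ satisfies the large deviation principle with speed~$\ell_n$.
The rate function is half the squared Cameron-Martin norm of~$X$, and its
sublevel sets are compact.

\begin{lemma}\label{lem:ldp}
If $L\to\infty$ and $z_L\to z\in[0,\infty]$ along a sequence, then
\[
  \P(f^{z_L}\in\mathcal C)\le L^{-\inf_{\mathcal C}I_z+o(1)},\qquad
  \P(f^{z_L}\in\mathcal O)\ge L^{-\inf_{\mathcal O}I_z-o(1)}
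\]
for closed $\mathcal C$ and open $\mathcal O$ in $C^4_{\rm loc}(\R^3)$. Let
$z\in\{0,\infty\}$ and $|a_L|\to\infty$, with $a_L$ horizontal if $z=0$. Then the
pair $(f^z,f^z(\cdot+a_L))$ satisfies the same bounds with the rate function
$I_z(\varphi)+I_z(\psi)$.
\end{lemma}

\begin{proof}
All derivatives of $\sqrt\ell f^z$ have uniformly bounded variance. By the
Sobolev inequality on unit cubes,
$\sup_x\langle x\rangle^{-7/4}\max_{j\le5}|\nabla^j\sqrt\ell f^z(x)|$ has bounded
second moment. The laws are therefore tight in the closure of~$C_c^\infty$ under
the norm $\sup_x\langle x\rangle^{-2}\max_{j\le4}|\nabla^jf(x)|$. Let $X$ be the
Gaussian field with covariance $J(x-y)$, whose Cameron-Martin space is~$\cH$.
By~(\ref{cov}) and the uniform convergence of~$\Gamma_L$, the limit of
$\sqrt\ell f^{z_L}$ is~$X$ if $z=\infty$. Otherwise it is $\sqrt2$ times the even
part of~$X$ with respect to $\{x_3=-z\}$. The pair converges to two independent
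copies. Chevet's theorem gives the claims.
\end{proof}

There are about $L^2$ sites at the boundary and $L^3$ sites in the interior. One
therefore expects to see the waves with $I_z\le2$ and $I_\infty\le3$, which is
the origin of~$\cB_2$ and~$\cB_3$. We call $\dist(x,\del D)$ the {\em depth\/}
of~$x$.

\begin{proposition}\label{prop:pictures}
Let $\delta>0$, and let $z_0$ be sufficiently large, independently of~$G$. With
probability tending to one, for every $x\in\overline D$ there is a
$\varphi\in\cH$ such that
\[
  |v(s,x+y)-U_\varphi(s,y)|\le\delta\qquad
  \text{for }s\le S,\ |y|\le1/\delta,\ x+y\in\overline D .
\]
If $x$ has depth~$z$, then $\varphi$ can be chosen as follows.
\begin{enumerate}[(i)]
\item If $z\le z_0$, then $\varphi\in\cB_2$, with a mirror plane whose distance
from the origin differs from~$z$ by at most~$\delta$.
\item If $z_0\le z\le L^{1/3}/2$, then $\varphi\in\cB'$.
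\item If $z\ge L^{1/3}/2$, then $\varphi\in\cB_3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider the set of~$f$ for which $|\cU[f]-U_\varphi|<\delta/2$ uniformly on
$(-\infty,S]\times B_{2+1/\delta}$, for some~$\varphi$ with $I_z(\varphi)\le a$.
For $a\le3$ this is an open neighborhood of the sublevel set, so the infimum
of~$I_z$ on its complement is strictly larger than~$a$. We apply
Lemma~\ref{lem:ldp} in three ways.

For heights in a bounded interval take $a=2$. Every sequence of such heights has
a convergent subsequence, so an approximation of type~(i) fails with
probability~$o(L^{-2})$, uniformly in the height. Next take $z=\infty$ and
$a=5/2$. For sufficiently large~$z_0$ and~$L$, an approximation of type~(ii)
fails with probability at most~$L^{-5/2}$ at all heights above $z_0-1$. Otherwise
there would be a sequence with $L\to\infty$ and $z_L\to\infty$ contradicting the
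lemma. Finally, for $f^\infty$ and $a=3$, an approximation of type~(iii) fails
with probability~$o(L^{-3})$.

A maximal $1$-separated subset of~$\overline D$ has $O(L^2)$, $O(L^{7/3})$ and
$O(L^3)$ points within distance one of the three regions. For points in the
first two groups use a boundary chart of size~$L^{1/3}$ at the nearest boundary
point, and for the third group an interior chart. Proposition~\ref{prop:couple}
and a union bound give the approximation at all these points. It extends to
every~$x$ by translating~$\varphi$, because each chart is within~$o(1)$ of a rigid
motion and the functions~$U_\varphi$ are equicontinuous.
\end{proof}

\subsection{From Large Deviations to Sharp Tail Ratios}

In this subsection we assume that $k=3$, or that $k=2$ and $s_2<s_3$. In the two
cases we use the following field, rate function and cells:
\[
  \begin{array}{llll}
  k=3:\quad&f=f^\infty,\quad&I=I_\infty,\quad&Q_r=[0,r]^3,\\[0.5ex]
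  k=2:\quad&f=f^0,&I=I_0,&Q_r=[0,r]^2\times[0,z_0].
  \end{array}
\]
Here $z_0$ is any constant so large that some member of~$\cM_2$ has a mirror
plane within distance~$z_0$ of the origin. The field $U=\cU[f]$ is stationary
under translations along~$\R^k$, and $\{I\le k\}\subset\cB_k$. Let
$\Hit(Q,s,\vartheta)$ be the event that $|U|\ge\vartheta$ somewhere in
$(-\infty,s]\times Q$. For compact~$Q$ it is a closed condition on~$f$, since the
bound $\|U\|_0\le C$ confines the relevant times to a compact interval.

\begin{lemma}\label{lem:rough}
The following estimates hold for large~$L$.
\begin{enumerate}[(a)]
\item For every $\delta\in(0,1)$ there is a $c>0$ with
\[
  \P\bigl(\Hit(Q_1,s_k-\delta,\theta)\bigr)\le L^{-k-c},\qquad
  \P\bigl(\Hit(Q_1,s_k+\delta,\theta)\bigr)\ge L^{-k+c}.
\]
\item There is a $c>0$ such that, outside an event of probability $L^{-k-c}$, we
have $\del_s|U|>c$ at all points of $(-\infty,s_k+c]\times Q_1$ where
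$|U|\ge\theta-c$.
\item There are $c,r_0>0$ such that for all $a\in\R^k$ with $|a|\ge r_0$,
\[
  \P\bigl(\Hit(Q_1,s_k+c,\theta-c)\cap\Hit(Q_1+a,s_k+c,\theta-c)\bigr)
  \le L^{-k-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first event in~(a) is closed and disjoint from $\{I\le k\}$, so
Lemma~\ref{lem:ldp} applies. For the second, move a member of~$\cM_k$ rigidly to
obtain~$\varphi$ with $I(\varphi)\le k$ whose solution reaches~$\theta$ in~$Q_1$
at time~$s_k$. By regularity it exceeds~$\theta$ before $s_k+\delta/2$.
By~(\ref{scaling}), the solution for $e^{-\delta/2}\varphi$ exceeds~$\theta$ before
$s_k+\delta$. This is an open condition, and $I(e^{-\delta/2}\varphi)<k$.

The exceptional sets in~(b) are closed and decrease as $c\downarrow0$. By
regularity, their intersection does not meet the compact set $\{I\le k\}$. Hence
one of them does not meet it, and Lemma~\ref{lem:ldp} applies again.

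By~(\ref{scaling}) and the definition of~$s_k$,
\begin{equation}\label{gap}
  I(\varphi)<k\quad\text{implies}\quad|U_\varphi(s,x)|<\theta
  \quad\text{for all }s\le s_k,\ x\in\R^3 .
\end{equation}
By compactness, $I\ge k-\frac14$ on $\Hit(Q_1,s_k+c,\theta-c)$ for small~$c$. Along
any sequence with $L\to\infty$ and $|a|\to\infty$, the probability in~(c) is
therefore at most $L^{-2k+1/2+o(1)}$. Since $k\ge2$, this proves~(c).
\end{proof}

The next result is the central step. It concerns a cell which is much larger than
a droplet, yet small enough to be described by~$o(\ell)$ Gaussian variables.

\begin{proposition}\label{prop:ratio}
Let $r=\lfloor\ell^{1/12}\rfloor$. There are numbers $s_\eps\to s_k$ such that for
every fixed $y\in\R$ and all $\vartheta=\theta+O(\ell^{-2})$,
\begin{align}
  \P\bigl(\Hit(Q_r,s_\eps+y/\ell,\vartheta)\bigr)
    &=\bigl(e^{2ky}+o(1)\bigr)(r/L)^k,\label{block}\\
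  \P\bigl(\Hit(Q_1,s_\eps+y/\ell,\vartheta)\bigr)&=O(L^{-k}).\label{unit}
\end{align}
\end{proposition}

\begin{proof}
Write $p(s,\vartheta)=\P(\Hit(Q_r,s,\vartheta))$ and define
\[
  s_\eps=\inf\{s:\ p(s,\theta)\ge(r/L)^k\}.
\]
Stationarity and Lemma~\ref{lem:rough}(a) give $s_\eps\to s_k$.

{\em Step 1: Reduction to few variables.} Let $\chi_0$ be a smooth cutoff which
equals one on~$B_5$ and is supported in~$B_6$. Expand $\chi_0(x/r)f(x)$ in a Fourier
series on the cube of side~$20r$ centered at the origin, and let~$Pf$ be the sum
of the terms with frequency of modulus at most~$r$. The linear map~$P$ has rank
$O(r^6)=O(\sqrt\ell)$. Integration by parts in the Fourier coefficients gives
\begin{equation}\label{fourier}
  \|f-Pf\|_{C^4(B_{5r})}\le Cr^{-24}\|f\|_{C^{34}(B_{6r})}
  \le C\ell^{-2}\|f\|_{C^{34}(B_{6r})}.
\end{equation}
The Gaussian vector $Pf$ is an injective linear image of a standard normal vector
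$\zeta\in\R^d$, where $d=O(\sqrt\ell)$. Let $\mathcal A\subset\R^d$ be the set of
values of~$\zeta$ for which $|\cU[Pf]|\ge\theta$ somewhere in
$(-\infty,s_\eps]\times Q_r$, and put
\[
  q(y)=\P\bigl(e^{y/\ell}\zeta\in\mathcal A\bigr).
\]

{\em Step 2: Time shifts are dilations.} Let $\delta=y/\ell$ and assume
(\ref{fbounds}). On~$B_{5r}$,
\[
  \phi_f(s+\delta)=\phi_{e^\delta f}(s)-\delta e^{s+\delta}(1+\Delta)^2f
  =\phi_{e^\delta Pf}(s)+O(\ell^{-2}e^{3s/4}).
\]
Elsewhere both data are $O(e^{3s/4})$. Lemma~\ref{lem:map}(b) with $n=24$ yields
\[
  |U(s+\delta,x)-\cU[e^\delta Pf](s,x)|\le C\ell^{-2}
  \qquad\text{for }s\le S-1,\ x\in Q_r .
\]
By Lemma~\ref{lem:rough}(b), outside an event of probability~$o(L^{-k})$ a change
of the level by~$O(\ell^{-2})$ can be compensated by a change of time
by~$O(\ell^{-2})$. For fixed $y'<y<y''$ we therefore have
\begin{equation}\label{sandwich}
  q(y')-o(L^{-k})\le p(s_\eps+y/\ell,\vartheta)\le q(y'')+o(L^{-k}).
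\end{equation}

{\em Step 3: The set $\mathcal A$ avoids a ball.} We claim that for every
$0<k'<k$ and large~$L$, the set~$\mathcal A$ does not meet
$\{|\zeta|^2\le2k'\ell\}$. For a value of~$\zeta$ in this ball let
$\psi=\E[f\mid\zeta]$, which is a linear function of~$\zeta$ with $P\psi=Pf$. If
$\Lambda$ is a finite linear combination of point evaluations of derivatives,
Bessel's inequality gives
\[
  |\Lambda\psi|^2\le|\zeta|^2\,\E(\Lambda f)^2\le2k'\,\E(\Lambda\sqrt\ell f)^2 .
\]
So all derivatives of~$\psi$ are bounded, uniformly in~$L$. The inequality is
invariant under translations along~$\R^k$ and passes to the limit. By the dual
description of the Cameron-Martin norm, every local limit~$\varphi$ of such
translates satisfies $I(\varphi)\le k'$.

If the claim failed along a sequence, we could translate the hitting points
into~$Q_1$ and extract such a limit. By~(\ref{fourier}) it is also the
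$C^4_{\rm loc}$-limit of the translates of~$P\psi$. Then $|U_\varphi|$ would
reach~$\theta$ by time~$s_k$, which contradicts~(\ref{gap}).

{\em Step 4: Gaussian scaling.} A change of variables gives
\[
  q(y)=\E\Bigl[\exp\Bigl(-d\delta+\tfrac12(1-e^{-2\delta})|\zeta|^2\Bigr)\,
  \mathbf 1_{\mathcal A}(\zeta)\Bigr].
\]
Fix $k'<k<k''$. The region $|\zeta|^2>2k''\ell$ contributes at most
$\P(e^{2\delta}|\zeta|^2>2k''\ell)$. Since $d=o(\ell)$, the Chernoff bound shows
that this is at most $L^{-k''+o(1)}=o(L^{-k})$. On the rest of~$\mathcal A$, by
Step~3, the exponent lies between $2k'y$ and~$2k''y$ up to~$o(1)$. Letting
$k',k''\to k$, we obtain
\[
  q(y)=\bigl(e^{2ky}+o(1)\bigr)\,q(0)+o(L^{-k}).
\]
By~(\ref{sandwich}) and the definition of~$s_\eps$, for every $y>0$ the number
$(r/L)^k$ lies between $q(-y)-o(L^{-k})$ and $q(y)+o(L^{-k})$. Hence
$q(0)=(1+o(1))(r/L)^k$, and~(\ref{sandwich}) proves~(\ref{block}).

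Finally, $Q_r$ contains at least $cr^k$ translates of~$Q_1$ at mutual distance at
least~$r_0$. Bonferroni's inequality and Lemma~\ref{lem:rough}(c) give
\[
  p(s_\eps+y/\ell,\vartheta)\ge
  cr^k\,\P\bigl(\Hit(Q_1,s_\eps+y/\ell,\vartheta)\bigr)-Cr^{2k}L^{-k-1},
\]
which proves~(\ref{unit}).
\end{proof}

\subsection{Poisson Approximation}

Let $D_2=\overline D$, and let $D_3$ be the set of points of depth at
least~$L^{1/3}/2$.

\begin{proposition}\label{prop:poisson}
Assume that $k=3$, or that $k=2$, $s_2<s_3$ and $z_0$ is sufficiently large. Let
$E_1,\dots,E_n\subset\overline G$ be disjoint Borel sets whose boundaries relative
to~$\overline G$ are null sets for~$|\cdot|_k$. Then for all
$y_1,\dots,y_n\in\R$,
\[
  \P\bigl(|v|<\theta\text{ on }(-\infty,s_\eps+y_i/\ell]\times(LE_i\cap D_k)
  \text{ for all }i\bigr)\to\exp\Bigl(-\sum_i|E_i|_k\,e^{2ky_i}\Bigr).
\]
\end{proposition}

\begin{proof}
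Suppose first that $k=2$. For small $c>0$, the maximum of $|U_\varphi(s,0)|$ over
$\varphi\in\cB_3$ and $s\le s_2+c$ is less than~$\theta$. By
Proposition~\ref{prop:pictures}, if $z_0$ is large, then with probability tending
to one the level is not reached at depth at least $z_0-1$ by time $s_2+c$. Call
the layer of smaller depth the {\em active region}. For $k=3$ the active region
is~$D_3$.

We choose charts of size $R=L^{1/5}$, and in the ball~$B_R$ of each chart some
translates of~$Q_r$ along~$\R^k$. Their images in~$D_k$ are called {\em cores}. We
arrange that the cores have mutual distance at least a large constant~$r_1$, and
that the rest of the active region is covered by~$o(L^k)$ chart images of~$Q_1$.
For $k=3$, a cubic grid of mesh $r+2r_1$ does this. For $k=2$, divide~$\del D$
into the Voronoi cells of a maximal $R/4$-separated set. Lay a square grid of
mesh $r+2r_1$ in the chart of each cell, and keep the squares at distance at
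least~$r_1$ from the edge of the cell. The omitted proportion is~$o(1)$ because
$1\ll r\ll R\ll L$.

By~(\ref{unit}) and Proposition~\ref{prop:couple}, hits in the active region
outside the cores have total probability~$o(1)$. The number of cores inside~$LE_i$
is $(|E_i|_k+o(1))(L/r)^k$. Only $o((L/r)^k)$ further cores meet~$LE_i$, and
by~(\ref{block}) these can be ignored as well.

For a core~$a$ inside~$LE_i$, let $A_a$ be the event that the local model of its
chart reaches~$\theta$ in the corresponding translate of~$Q_r$ by time
$s_\eps+y_i/\ell$. Up to a negligible event, both~$A_a$ and the analogous event
for~$v$ lie between the model events with levels $\theta\pm C\ell^{-2}$.
By~(\ref{block}) they differ with probability $o((r/L)^k)$. It therefore suffices
to find the probability that no~$A_a$ occurs, and
$\sum_a\P(A_a)\to\sum_i|E_i|_ke^{2ky_i}$.

Write $a\sim a'$ if the two cores have distance at most~$11R$. By
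Proposition~\ref{prop:couple}, $A_a$ is independent of the family of all
$A_{a'}$ with $a'\not\sim a$. The Chen-Stein bound~\cite[Theorem~1]{AGG} then
states that
\[
  \Bigl|\P(\text{no }A_a\text{ occurs})-e^{-\sum\P(A_a)}\Bigr|\le
  \sum_{a\sim a'}\P(A_a)\P(A_{a'})+\sum_{a\sim a',\,a\ne a'}\P(A_a\cap A_{a'}).
\]
Both sums have $O(L^kR^k)$ terms, and the first tends to zero by~(\ref{block}).
Two neighboring cores lie in the range of one chart of size~$L^{1/4}$. On
$A_a\cap A_{a'}$, outside a negligible event, the solution~$v$ and hence the local
model of this larger chart reach $\theta-C\ell^{-2}$ in both cores. We cover them
by unit cells and apply Lemma~\ref{lem:rough}(c), with $z_0+1$ in place of~$z_0$
and with $r_1\ge r_0+5$. This gives $\P(A_a\cap A_{a'})\le Cr^{2k}L^{-k-1}$. Since
$R^k\le L^{3/5}$, the second sum tends to zero as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
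Write $\hat\tau=\lm\tau-T$. Proposition~\ref{prop:poisson} with $k=3$ and $E_1=B$
proves~(d). With $E_1=\overline G$, and $k=2$ if $s_2<s_3$ and $k=3$ otherwise, it
gives $\hat\tau\le s_*+o(1)$ in probability. The set $\cB_2\cup\cB_3$ is compact
by Lemma~\ref{lem:regular}. For every $c>0$, the maximum of $|U_\varphi(s,0)|$
over this set and $s\le s_*-c$ is therefore less than~$\theta$.
Proposition~\ref{prop:pictures} now gives $\hat\tau\to s_*$.

Apply the same proposition at the point~$Lx_\eps$, with $\delta\to0$ sufficiently
slowly. Every limit point~$\varphi$ of the approximating waves lies in
$\cB_2\cup\cB_3$ and satisfies $|U_\varphi(s_*,0)|=\theta$. So it belongs to
some~$\cM_k$ with $s_k=s_*$. This proves~(b). If $s_2<s_3$, we saw in the last
proof that the depth of~$Lx_\eps$ is at most~$z_0$ with probability tending to
one. Case~(i) of Proposition~\ref{prop:pictures} then shows that every limit of
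this depth is the distance from the origin to a mirror plane of a member
of~$\cM_2$. This proves the last two assertions in~(c).

If $s_3<s_2$, then for small~$c$ the maximum of $|U_\varphi(s,0)|$ over the compact
set $\cB_2\cup\cB'$ and $s\le s_3+c$ is less than~$\theta$. By
Proposition~\ref{prop:pictures}, hits outside~$D_3$ can be ignored. In both cases
of~(c), partition~$\overline G$ into finitely many sets~$E_i$ as in
Proposition~\ref{prop:poisson}. Their centered and rescaled hitting times converge
jointly to variables~$Y_i$ such that the $e^{2kY_i}$ are independent exponentials
with rates~$|E_i|_k$. The minimum of these is exponential with rate
$|\overline G|_k$. Its index is independent of it and equals~$i$ with
probability $|E_i|_k/|\overline G|_k$. As the partition can be arbitrarily fine,
(c) follows. The numbers~$s_\eps$ were defined in the flat model, so they do not
depend on~$G$.

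It remains to compute the $L^2$-norm in~(a). In a chart, Lemma~\ref{lem:map}(b)
with $\phi'=0$, followed by~(\ref{Kt}) with $n=4$, gives
\[
  |\cU[f](s,x)-\phi_f(s,x)|\le C\|\phi_f\|_{2,x}^2 .
\]
The Gaussian bounds in the proof of Lemma~\ref{lem:ldp} show that
$\E\|\phi_f\|_{2,x}^4\le C\ell^{-2}$. Outside a negligible event we also have
$\phi_f=e^sf_D\circ\Psi+O(1/\ell)$ on $\Omega_0\cap B_R$, where $f_D$ is the field
from the proof of Proposition~\ref{prop:couple}. Covering~$D$ by $O(L^3)$ charts and
integrating, we find
\[
  \sup_{s\le S}\|v(s)-e^sf_D\|_{L^2(D)}^2=O(|D|\,\ell^{-2})
  \quad\text{in probability}.
\]
By Lemma~\ref{lem:compare} and~(\ref{var}), the variable
$\|f_D\|_{L^2(D)}^2=\nu^2e^{2T}\sum_ib_T(\mu_i)^2\xi_i^2$ has mean
$(1+o(1))|D|/\ell$ and variance~$O(|D|)$. Hence
$\ell\,\|u(\tau)-m\|_{L^2(G)}^2\to e^{2s_*}|G|$ in probability. The maximum norm
at time~$\tau$ equals~$\theta$, which completes the proof.
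\end{proof}

\subsection{Other Levels, Domains and Dimensions}

Three questions are left open. The first is whether $s_2<s_3$ at every regular
level. This is now a deterministic problem, and it would suffice to find one wave
in~$\cM_3$ with a mirror plane. The second concerns the centering~$s_\eps$. We
defined it as a quantile in the flat model and identified its limit, but not its
expansion to order~$1/\ell$. The third concerns ties. In dimension~$d$ the same
counting replaces the numbers~$6$ and~$8$ by~$2d$ and~$4(d-1)$, which agree for
$d=2$. Likewise, the edges of a three-dimensional box lead to the same number~$8$
as its faces. Locating the onset in these cases requires the subexponential
factors in the hitting probabilities, which our argument avoids computing.

\end{document}
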